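# UNIFORM EFFICIENCY BOUNDS FOR BINARY GENERALIZED ADDITIVE PARTIAL LINEAR MODELS WITH HIGH-DIMENSIONAL COVARIATES

Claude

*Autonomous unpublished manuscript*

This paper asks how far the oracle property in generalized additive partial linear models can be made uniform. The response is binary, and a bounded scalar regressor, with coefficient bounded away from zero, is independent of $p$ further covariates. At most $s$ of these enter, through functions of smoothness $d>1/2$. For independent uniform covariates and bounded $s$, the oracle variance is uniformly attainable if and only if $\log p=o(\sqrt n)$, for every analytic link not of identity or logarithmic type. Under a rank condition, the optimal variance then increases in explicit steps, located at $\log p=n^{1-(2d+1)/(2rd+2)}$, $r\ge2$. When $\log p\ge n^{1/(2d+1)}$, replacing sparsity by a bound on the predictor costs one step. For bounded $s$, a second sequence of variances is attained under unknown dependence satisfying a sparse Riesz condition, and is optimal for designs arbitrarily close to independence. We also find minimax rates for three common links when the rank condition fails.

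## 1. INTRODUCTION

Generalized additive partial linear models (GAPLM) relate a discrete response to some covariates linearly and to others through unknown smooth functions. Wang, Liu, Liang, and Carroll (2011) studied spline estimation in fixed dimension. Lian and Liang (2013) allowed $p$ candidate components of smoothness $d$, boundedly many of them nonzero. Their adaptive LASSO selects consistently and attains the usual rate for $\log p=o(n^{(d+1)/(2d+1)})$. Under further conditions, the linear part has the same normal limit as if the relevant covariates were known.

These results concern a fixed parameter, and Lian and Liang caution that they need not hold uniformly. Leeb and Pötscher (2008) exhibited this defect for consistent selectors, but other estimators may escape it. In sparse linear regression, the lower bound $s\log p/n$ for one coefficient comes from unknown correlation among regressors and disappears for known designs (Cai and Guo, 2017; Javanmard and Montanari, 2018). Cai, Guo, and Ma (2023) studied optimal confidence intervals in binary regression. Janková and van de Geer (2018) obtained efficiency bounds that are attained when $s\log p=o(\sqrt n)$. For additive models with identity link, see Yu, Levine, and Cheng (2019) and Gregory, Mammen, and Wahl (2021). These works do not give the optimal variance beyond the $\sqrt n$ boundary for a nonlinear link.

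We study a binary GAPLM in which the linear regressor is independent of the other covariates, as in a randomized experiment. There is then no confounding. However, components too small to be located act as a random effect, and under a nonlinear link each cumulant of this effect can become a nuisance parameter. We determine which cumulants matter and what they cost. For bounded $s$, the $r$th can be as large as $(\log p/n)^{(rd+1)/(2d+1)}$. Smoothness enters because the least favorable components are narrow bumps. With dependent covariates the cumulants can be functions of the relevant covariates. The efficiency gain from additivity (Yu, Mammen, and Park, 2011) can then be lost entirely, however slowly $p$ diverges.

Several ingredients are borrowed. The effect of omitted independent covariates was described by Gail, Wieand, and Piantadosi (1984) and, for probit, by Yatchew and Griliches (1985). Our first estimator uses higher order orthogonality, as in Waterman and Lindsay (1996), Mackey, Syrgkanis, and Zadik (2018), and Bonhomme, Jochmans, and Weidner (2024). Our second estimates cumulants of a small error along with the coefficient, which is close to the treatment of measurement error by Evdokimov and Zeleneev (2023), following Chesher (1991). The lower bounds use the second moment method (Ingster and Suslina, 2003). To our knowledge, the thresholds, the optimality of the two sequences of variances, the result without sparsity, and the rates below are new.

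Section 2 gives the lower bounds and the estimators that attain them. Section 3 treats the logit, probit, and complementary log-log links, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. EFFICIENCY BOUNDS AND ESTIMATION METHODS

We observe $n$ independent copies of $(W,X,Y)$, where $W\in[0,1]^p$, $Y\in\{0,1\}$, and

$$P(Y=1\mid W,X)=F(m_\theta),\qquad m_\theta=\alpha_0+\sum_{j=1}^p\alpha_j(W_j)+X\beta. \tag{1}$$

Here $F$ is the known inverse link. Write $\alpha_+(W)=m_\theta-X\beta$. Fix $M>1$ and $d>1/2$, and let $\|\cdot\|_{(d)}$ be the Hölder norm of order $d$. The set $\Theta_n$ contains all $\theta=(\beta,\alpha_0,\dots,\alpha_p)$ with at most $s$ nonzero functions among $\alpha_1,\dots,\alpha_p$ and

$$M^{-1}\le\beta\le M,\quad |\alpha_0|\le M,\quad \int_0^1\alpha_j=0,\quad \|\alpha_j\|_{(d)}\le M,\quad \sum_{j=1}^p\|\alpha_j\|_\infty\le M.$$

The last sum is between one and two times $\|\sum_{j\ge1}\alpha_j\|_\infty$. Thus $s=p$ imposes only smoothness and a bounded predictor.

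Let $P_0$ be the uniform law on $[0,1]^p$. Put $\rho=F'^2/\{F(1-F)\}$ and $t_l=F^{(l)}/(l!F')$, so that $t_1=1$. For $r\ge1$ define

$$\Xi_r(\theta)=\inf_{\Gamma_j(\cdot),\,\lambda_l\in\mathbb R}E\Big[\rho(m_\theta)\Big\{X-\sum_{j=1}^p\Gamma_j(W_j)-\sum_{l=1}^r\lambda_lt_l(m_\theta)\Big\}^2\Big], \tag{2}$$

$$\Xi_r^*(\theta)=\inf_{\lambda_l(\cdot)}E\Big[\rho(m_\theta)\Big\{X-\sum_{l=1}^r\lambda_l(W)t_l(m_\theta)\Big\}^2\Big]. \tag{3}$$

We always compute (2) under $W\sim P_0$, with centered $\Gamma_j$, and (3) under the actual design. The *oracle variance* is the reciprocal of the infimum in (2) with $r=1$, computed under the actual design and using only the relevant covariates. This is the variance formula of Lian and Liang (2013, Theorem 3) with an intercept included. Under $P_0$ it equals $1/\Xi_1$.

Let $\epsilon=(\log p/n)^{1/2}$, $b=\epsilon^{2d/(2d+1)}$, and

$$\Delta_1=\epsilon,\qquad \Delta_2=\epsilon^2\min(s,\epsilon^{-1}),\qquad \Delta_l=\epsilon^2b^{l-2}\min(s,b^{-1})\quad(l\ge3). \tag{4}$$

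For bounded $s$ and $l\ge2$, this gives $\Delta_l\asymp(\log p/n)^{(ld+1)/(2d+1)}$. We use the following assumptions.

(B1) $X$ is independent of $W$ and has a fixed nondegenerate law on $[-1,1]$.

(B2) On an open interval containing $[-3M,3M]$, $F$ is infinitely differentiable, $0<F<1$, and $F'>0$.

(B3) $p\to\infty$, $\log p=o(n)$, and $1\le s\le p$. Either $s$ is bounded or $\log p\ge n^{1/(2d+1)}$.

(R$_r$) For all $|a|\le2M$ and $\beta\in[M^{-1},M]$, the functions $x,t_1(a+\beta x),\dots,t_r(a+\beta x)$ are linearly independent on the support of $X$.

The rank condition (R$_r$) is used only for attainability, and (R$_1$) always holds. For the logit and complementary log-log links, it holds for every $r$ if $X$ has infinite support; see Section A.5.

An estimator $T_n$ is *uniformly normal with variance* $v=v_n(\theta)$ if

$$\sup_{\theta\in\Theta_n}\sup_t\big|P_\theta\{\sqrt{n/v}\,(T_n-\beta)\le t\}-\Phi(t)\big|\to0.$$

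### 2.1. Lower Bounds

Fix a point $\theta^\circ$ whose components vanish for $j>s_0$ and which satisfies the inequalities involving $M$ strictly. We call it an *interior point* if $s>s_0$ for all $n$. Write $m^\circ=m_{\theta^\circ}$ and

$$\Theta_n(\tau)=\{\theta\in\Theta_n:\|m_\theta-m^\circ\|_\infty\le\tau\}.$$

We define designs $P_\iota$, $0\le\iota<1$, taking $\iota=0$ if $s_0=0$. Let $Z=(W_1,\dots,W_{s_0})$ be uniform. Let $\zeta_0=0$, and let $\zeta_1,\zeta_2,\dots$ be centered functions of $Z$, bounded by one, which together with the constants span a dense subspace of $L_2$. Given $Z=z$, the remaining covariates are independent with a common density. For each $i\ge0$, this density is $1+\iota\zeta_i(z)$ on the left half of $(2^{-i-1},2^{-i}]$ and $1-\iota\zeta_i(z)$ on the right half. All marginals are uniform, and any $k$ covariates have joint density between $(1-\iota)^k$ and $(1+\iota)^k$.

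**THEOREM 1.** *Assume (B1)–(B3). Let $\theta^\circ$ be an interior point and $W\sim P_\iota$, with the law of $(W,X)$ known. Fix $r\ge1$ and $\tau>0$. Put $\Xi=\Xi_r(\theta^\circ)$ if $\iota=0$ and $\Xi=\Xi_r^*(\theta^\circ)$ if $\iota>0$.*

*(a) If $\sqrt n\Delta_r\to\infty$, then for every estimator and every $t>0$,*

$$\liminf_n\sup_{\theta\in\Theta_n(\tau)}P_\theta(\sqrt n|T_n-\beta|>t)\ge2\Phi(-t\sqrt\Xi).$$

*(b) If $\limsup_n\sqrt n\Delta_r>0$ and $T_n$ is uniformly normal with variance $v$, then $\limsup_n\sup_{\Theta_n(\tau)}v\ge1/\Xi$.*

The bound for $\iota>0$ does not depend on $\iota$. Arbitrarily weak dependence therefore suffices to replace the constants $\lambda_l$ in (2) by the functions in (3).

### 2.2. Estimation under Unknown Dependence

Suppose $s$ is bounded. For a fixed $c_1\in(0,1]$, let $\mathcal D$ contain the laws of $W$ for which

$$E\Big\{f_0+\sum_{j\in A}f_j(W_j)\Big\}^2\ge c_1\Big(f_0^2+\sum_{j\in A}\int_0^1f_j^2\Big) \tag{5}$$

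whenever $|A|\le2s$, $f_0$ is constant, and $\int f_j=0$. This is a population sparse Riesz condition. It holds for $P_\iota$ if $c_1\le(1-\iota)^{2s}$.

Put $\eta=n^{-d/(2d+1)}$. In constructing both estimators we replace $\epsilon$ by $\max(\epsilon,\eta)$, also in $b$ and (4).

Split the sample into halves. On the first, obtain $\tilde m=\tilde\alpha_++X\tilde\beta$ by least squares regression of $Y$ on $F(m)$, over a smallest sup-norm $\epsilon$-net in $\{m_\theta:\theta\in\Theta_n\}$. For each $(a,\beta)$, regress $x$ on $t_1(a+\beta x),\dots,t_r(a+\beta x)$ with weight $\rho(a+\beta x)$, under the empirical law of $X$ in this half. Call the residual $\hat U(x;a,\beta)$, and let $\hat\psi=(\rho/F')(a+\beta x)\hat U$. On the second half solve

$$\Psi_n(\beta'):=\mathbb P_n\big[\hat\psi(X;\tilde\alpha_+(W),\beta')\{Y-F(\tilde\alpha_+(W)+X\beta')\}\big]=0 \tag{6}$$

for $|\beta'-\tilde\beta|\le\sqrt\epsilon$, where $\mathbb P_n$ averages over the subsample in use. Return $\tilde\beta$ if this does not define a unique root. Exchange the halves and average, as in Chernozhukov et al. (2018), to get $\hat\beta_r^*$.

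**THEOREM 2.** *Assume (B1)–(B3), (R$_r$), and that $s$ is bounded. Uniformly over $\Theta_n$ and $\mathcal D$,*

$$\hat\beta_r^*-\beta=O_P(n^{-1/2}+\Delta_{r+1}).$$

*If $\sqrt n\Delta_{r+1}\to0$, then $\hat\beta_r^*$ is uniformly normal with variance $1/\Xi_r^*$, and the convergence is also uniform over $\mathcal D$.*

### 2.3. Estimation under Independence, with or without Sparsity

Now let $W\sim P_0$ and let the law of $X$ be known. For $\kappa=(\kappa_2,\dots,\kappa_r)$, define polynomials $\mu_k$ and an enlarged family of inverse links by

$$\sum_{k\ge0}\mu_k(\kappa)\frac{z^k}{k!}=\exp\Big(\sum_{l=2}^r\kappa_l\frac{z^l}{l!}\Big),\qquad F_\kappa=\sum_{k=0}^{2r+1}\mu_k(\kappa)\frac{F^{(k)}}{k!}. \tag{7}$$

Write $\partial_l=\partial/\partial\kappa_l$. Let $B_e$ be the vector of an orthonormal basis of the centered piecewise polynomials of degree less than $d$ on $\lceil e^{-1/d}\rceil$ equal cells. Fix a large constant $C_1$ and then a large constant $C_2$. Each of the following steps uses a separate third of the sample.

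*Screening.* In the manner of Fan, Feng, and Song (2011), set $A=\{j:|\mathbb P_nYB_\epsilon(W_j)|>C_1\epsilon\}$. Let $\mathcal M_A$ contain the predictors from $\Theta_n$ whose components vanish outside $A$. Let $\mathcal N$ be a maximal $(1/\log n)$-separated subset of $\mathcal M_A$ in $L_2$.

*Initial fit.* Let $\mathcal K=\{\kappa:|\kappa_l|\le C_2\Delta_l\text{ for all }l\}$. Choose $(\tilde m,\tilde\kappa)\in\mathcal M_A\times\mathcal K$ to minimize

$$\sup_\phi\big|\mathbb P_nY\phi-E\{F_\kappa(m)\phi\}\big|. \tag{8}$$

The test functions $\phi$ are $1$, $X$, the functions $v^{\mathrm T}B_\eta(W_j)$ with $j\in A$ and $|v|=1$, and the functions $t_l(\bar m)$ with $\bar m\in\mathcal N$ and $l\le r$.

*Correction.* In (2), replace $m_\theta$ by $\tilde m$, compute $\rho$ from $F_{\tilde\kappa}$, and replace $t_l$ by $\partial_lF_{\tilde\kappa}/F_{\tilde\kappa}'$ for $l\ge2$. Let $\tilde\rho$, $\tilde U$, and $\tilde\Xi$ be the resulting weight, residual, and minimum. Compute

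$$\tilde\beta+\mathbb P_n\big[\tilde\psi\{Y-F_{\tilde\kappa}(\tilde m)\}\big],\qquad \tilde\psi=\frac{\tilde\rho\,\tilde U}{F_{\tilde\kappa}'(\tilde m)\,\tilde\Xi}. \tag{9}$$

Averaging over the three cyclic rotations of the subsamples gives $\hat\beta_r$.

**THEOREM 3.** *Assume (B1)–(B3) and (R$_r$), with $W\sim P_0$ and the law of $X$ known. Uniformly over $\Theta_n$,*

$$\hat\beta_r-\beta=O_P(n^{-1/2}+\Delta_{r+1}).$$

*If $\sqrt n\Delta_{r+1}\to0$, then $\hat\beta_r$ is uniformly normal with variance $1/\Xi_r$.*

### 2.4. The Optimal Variance

We call $v$ the *local minimax variance* at $\theta^\circ$ if, for every $t>0$, the upper and lower limits of

$$\inf_{T_n}\sup_{\Theta_n(\tau)}P_\theta(\sqrt n|T_n-\beta|>t)$$

both tend to $2\Phi(-t/\sqrt v)$ as $\tau\downarrow0$. Define

$$\gamma_1=0,\qquad \gamma_r=1-\frac{2d+1}{2(rd+1)}\quad(r\ge2).$$

For $d=2$ this sequence is $0,\ 1/2,\ 9/14,\ 13/18,\dots$.

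**COROLLARY 1.** *Assume (B1)–(B3) and $\log p\asymp n^\gamma$, where $\gamma_r<\gamma<\gamma_{r+1}$. The local minimax variance at an interior point is as follows.*

| Law of $W$ | Sparsity | Rank condition | Variance |
|---|---|---|---|
| $P_0$ | $s$ bounded | (R$_r$) | $1/\Xi_r(\theta^\circ)$ |
| $P_0$ | $s=p$ | (R$_{r+1}$) | $1/\Xi_{r+1}(\theta^\circ)$ |
| $P_\iota$, $\iota>0$ | $s$ bounded | (R$_r$) | $1/\Xi_r^*(\theta^\circ)$ |

**COROLLARY 2** (Limits of the oracle property). *Assume (B1)–(B3), with the design known.*

*(a) Let $W\sim P_0$, and let $F$ be analytic with $F''/F'$ nonconstant. A uniformly normal estimator with the oracle variance exists if and only if $s\log p=o(\sqrt n)$.*

*(b) Let the link be logit, $s\ge3$ bounded, and $W\sim P_\iota$ with $s_0=2$ and $\iota>0$ sufficiently small. Then no such estimator exists, however slowly $p$ diverges.*

The links excluded in (a) are those for which $F(t)$ is affine in $t$ or in $e^{\lambda t}$. These are the exceptions found by Gail et al. (1984). For them every $t_l$ is constant, so $\Xi_r=\Xi_1$.

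## 3. THREE COMMON LINKS

Both results in this section hold in each of two settings: bounded $s$ with the worst case taken over $\Theta_n\times\mathcal D$, and the known design of Section 2.3 with any $s$.

**COROLLARY 3.** *Assume (B1)–(B3). Let the link be logit or complementary log-log, and let $X$ have infinite support. A uniformly $\sqrt n$-consistent estimator exists if and only if $\limsup_n\log\log p/\log n<1$.*

In this case $\Xi_r(\theta^\circ)$ is positive and tends to zero with $r$, so infinitely many steps are strict. Even the first can be large. For the logit link, $X$ uniform on $[-1,1]$, and $m_\theta=X\beta$, a change of variables gives

$$\Xi_2/\Xi_1=1-\operatorname{corr}^2(V,\operatorname{logit}V),$$

with $V$ uniform on $[F(-\beta),F(\beta)]$. As $\beta\to\infty$, the variance ratio tends to $\pi^2/(\pi^2-9)>11$.

We call $R_n$ the *minimax rate* if some estimator has error $O_P(R_n)$ uniformly and $\liminf_n\inf_{T_n}\sup P(|T_n-\beta|\ge cR_n)>0$ for some $c>0$.

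**THEOREM 4.** *Under (B1)–(B3), the minimax rate is $n^{-1/2}+\Delta_{r_*}$, where*

*(a) $r_*=2$ for the probit link and any law of $X$, provided $\log p\le n^\gamma$ for some $\gamma<1$;*

*(b) $r_*=k$ for the complementary log-log link, if $X$ has $k$ support points;*

*(c) $r_*=2\lfloor k/2\rfloor$ for the logit link, if $X$ has $k$ support points.*

For example, let $W\sim P_0$, $s=p$, and $\log p\asymp n^\gamma$ with $1/(2d+1)<\gamma<1$, and let $X$ be continuous. The optimal rate is then $n^{-1/2}$ for logit but $(\log p/n)^{1/2}$ for probit.

## 4. CONCLUDING REMARKS

The lower bounds are compatible with pointwise oracle theorems, because their least favorable components shrink with $n$. They show what any procedure must give up to be valid without a minimum signal strength for the additive components.

Our estimators use $M$, $d$, and $s$ and involve exhaustive search. Their purpose is to prove sharpness. We have not determined the exact minimax risk at the boundaries $\log p\asymp n^{\gamma_r}$, or the optimal variance for dependent designs with diverging $s$.

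## APPENDIX

Throughout, $\|\cdot\|$ is the $L_2$ norm under the design. Positive constants $c,C$ do not depend on $n$, on $\theta\in\Theta_n$, or on the choice of law in $\mathcal D$. Expectations treat estimates from other subsamples as fixed.

### A.1. Preliminary Results

We use two results from van der Vaart and Wellner (1996). By their Theorem 2.7.1, a Hölder ball of order $d$ on $[0,1]$ has sup-norm metric entropy at most $Ce^{-1/d}$ at radius $e$. Their Theorem 3.11.5 gives the following. Suppose that for every real $y$, under $Q_{n,0}$,

$$\log(dQ_{n,y}/dQ_{n,0})=yS_n-y^2I/2+o_P(1),\qquad S_n\Rightarrow N(0,I),\quad I>0. \tag{A.1}$$

Then, for any statistics $V_n$ and $t>0$,

$$\sup_{\mathcal Y\text{ finite}}\liminf_n\max_{y\in\mathcal Y}Q_{n,y}(|V_n-y|>t)\ge2\Phi(-t\sqrt I). \tag{A.2}$$

We also need the implication

$$\|f\|_{(d)}\le C,\quad \int_0^1 f^2\le C\epsilon^2\quad\Longrightarrow\quad\|f\|_\infty\le C'b. \tag{A.3}$$

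Indeed, comparison with a Taylor polynomial on an interval of length $h$ gives $\|f\|_\infty\le C(h^{-1/2}\epsilon+h^d)$, and we take $h=b^{1/d}$.

**LEMMA A.1.** *For each $N$ there are $u_0>0$ and functions $\varphi_u\in C_c^\infty(0,1)$, $u\in[-u_0,u_0]^N$, such that*

$$\int_0^1\varphi_u^l=\int z^l\,d\Phi(z)+u_l,\qquad 1\le l\le N.$$

*Their Hölder norms are bounded, and $\|\varphi_u-\varphi_{u'}\|_\infty\le C|u-u'|$.*

**Proof.** The functions $l(\Phi^{-1})^{l-1}$, $l\le N$, are linearly independent. Hence there are $\chi_1,\dots,\chi_N\in C_c^\infty(0,1)$ whose integrals against them form an invertible matrix. The map

$$(\varphi,v)\mapsto\Big(\int\big(\varphi+\textstyle\sum_iv_i\chi_i\big)^l\Big)_{l\le N}$$

is continuously differentiable on $L_N\times\mathbb R^N$, with invertible $v$-derivative at $(\Phi^{-1},0)$. The implicit function theorem solves the moment equations by a continuously differentiable $v(\varphi,u)$ near $(\Phi^{-1},0)$. Fix $\varphi\in C_c^\infty(0,1)$ close enough to $\Phi^{-1}$ and put $\varphi_u=\varphi+\sum_iv_i(\varphi,u)\chi_i$. ∎

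We next construct components that cannot be located. Take finitely many disjoint intervals $[w_i,w_i+h]$, $0\le i\le i_0$, on each of which the conditional density of $W_j$ given $Z=z$, $j>s_0$, is a function $\varpi_i(z)$ of $z$ alone. For an array $u=(u_{il})$ with rows $u_{i\cdot}\in[-u_0,u_0]^N$, put

$$\phi_u(w)=\sigma\sum_i\varphi_{u_{i\cdot}}\{(w-w_i)/h\}.$$

At level $r$, with a small constant $c_*$, choose

$$\begin{array}{llll}
r\le2:& h\text{ constant},&\sigma=c_*\epsilon,&q=\min(s-s_0,\lfloor1/\epsilon\rfloor);\\
r\ge3:& h=b^{1/d},&\sigma=c_*b,&q=\min(s-s_0,\lfloor1/b\rfloor).
\end{array}$$

Write $D_l=qh\sigma^l$ and $\xi_{il}=D_lu_{il}$. Then

$$h\sigma^2\le c_*^2\epsilon^2,\quad q\sigma\le c_*,\quad \|\phi_u\|_{(d)}\le Cc_*,\quad D_2\le c_*\sigma,\quad D_r\ge c\,c_*^r\Delta_r. \tag{A.4}$$

From the indices above $s_0$, form $q$ disjoint blocks of size $p'=\lfloor(p-s_0)/q\rfloor$. Let $J$ contain one uniformly chosen index from each block, and put $H_J=\sum_{j\in J}\phi_u(W_j)$.

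For a predictor $m(Z,X)$, let $\bar P_{m,u}$ be the mixture over $J$ of the sample laws with predictor $m+H_J$. Let $Q_{m,u}$ be the law of an independent sample with the same design and success probability $G_u(m,Z)$, where

$$G_u(t,z)=E\{F(t+H_J)\mid Z=z\}.$$

In every application, $\xi\to0$ and the parameters of $m$ converge to those of $m^\circ$, the components in Hölder norm. Centering the new components changes the intercept by $O(|\xi|)$. By (A.4), all predictors in the mixture therefore belong to $\Theta_n(\tau)$ for small $c_*$ and large $n$.

**LEMMA A.2.** *For sufficiently small $c_*$, the total variation distance between $\bar P_{m,u}$ and $Q_{m,u}$ tends to zero. Moreover, for $t$ in the range of $m^\circ$ and small $v$, we have $|G_0(t,z)-F(t)|\le CD_2$ and*

$$\begin{aligned}&\Big|G_u(t+v,z)-G_0(t,z)-F'(t)\Big\{v+\sum_{i,l}\xi_{il}\varpi_i(z)t_l(t)\Big\}\Big|\\&\qquad\le C\big\{(D_2+|\xi|+|v|)(|\xi|+|v|)+D_{N+1}|u|\big\},\end{aligned} \tag{A.5}$$

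*where $C$ does not depend on $c_*$.*

**Proof.** Write $G=G_u(m,Z)$ and $F_J=F(m+H_J)$. The likelihood ratio of one observation is $L_J=1+(Y-G)(F_J-G)/\{G(1-G)\}$, so

$$E_QL_JL_{J'}=1+E\frac{(F_J-G)(F_{J'}-G)}{G(1-G)}.$$

Given $(Z,X)$ and the covariates in $J\cap J'$, the variables $F_J$ and $F_{J'}$ are independent. Their common conditional mean is a Lipschitz function of $\sum_{j\in J\cap J'}\phi_u(W_j)$. Their covariance given $(Z,X)$ thus lies between zero and $C|J\cap J'|h\sigma^2$. Since $|J\cap J'|$ is binomial with parameters $q$ and $1/p'$, for small $c_*$ we get

$$1+\chi^2(\bar P_{m,u},Q_{m,u})\le E\,p^{|J\cap J'|/4}\le\exp(qp^{1/4}/p')\to1.$$

The limit holds because, by (B3), either $q$ is bounded, or $q\le\sqrt n$ and $p$ exceeds every power of $n$.

For (A.5), replace $\phi_0$ by $\phi_u$ in one summand at a time. The sum $H$ of the other summands has $|E(H\mid Z)|\le C|\xi|$ and $\operatorname{Var}(H\mid Z)\le CD_2$. Hence

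$$E\{F^{(l)}(t+v+H)\mid Z\}=F^{(l)}(t)+O(D_2+|\xi|+|v|).$$

Expand $F$ about $t+v+H$ to order $N$. The $l$th conditional moments of $\phi_u$ and $\phi_0$ differ by $q^{-1}\sum_i\xi_{il}\varpi_i(Z)$. The Taylor remainder has derivative $O(\sigma^N)$, and $E(|\phi_u-\phi_0|\mid Z)\le Ch\sigma|u|$. Summing the $q$ replacements gives the required expansion of $G_u(t+v,z)-G_0(t+v,z)$.

Finally, $H_J$ has conditional mean zero when $u=0$. So $G_0$ and its derivative differ from $F$ and $F'$ by $O(D_2)$, which completes (A.5). ∎

### A.2. Proof of Theorem 1

Take $\varpi_i=1+\iota\zeta_i$. These functions span the constants if $\iota=0$, and a dense subspace of $L_2(Z)$ otherwise. At $\theta^\circ$, covariates outside $Z$ do not reduce the infimum in (2) or (3). We can therefore choose $i_0$, centered polynomials $\Gamma_j$, and constants $\lambda_{il}$ so that

$$U=X-\sum_{j\le s_0}\Gamma_j(W_j)-\sum_{i\le i_0}\sum_{l\le r}\lambda_{il}\varpi_i(Z)t_l(m^\circ)$$

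has $I=E\rho(m^\circ)U^2$ positive and arbitrarily close to $\Xi$.

Use the construction at level $r$ with $N=r$, and set

$$m_y=m^\circ+\frac y{\sqrt n}\Big(X-\sum_j\Gamma_j(W_j)\Big),\qquad \xi_{il}=-\frac{y\lambda_{il}}{\sqrt n}.$$

Then $|u|\le C|y|/(\sqrt nD_r)$. In case (a), every fixed $y$ is eventually admissible. In case (b), a small fixed $y>0$ is admissible along a subsequence.

Since $D_{r+1}|u|\le C\sigma|\xi|$, Lemma A.2 gives, uniformly in $(Z,X)$,

$$G_0(m^\circ,Z)\to F(m^\circ),\qquad \sqrt n\{G_u(m_y,Z)-G_0(m^\circ,Z)\}\to yF'(m^\circ)U.$$

A second order expansion of the Bernoulli log likelihood, whose terms are bounded, yields (A.1) for $Q_{n,y}=Q_{m_y,u}$. This law is within $o(1)$ in total variation of a mixture over $\Theta_n(\tau)$ on which $\beta=\beta^\circ+y/\sqrt n$. Apply (A.2) and let $I\to\Xi$ to get (a).

For (b), suppose that $v\le v_0$ on $\Theta_n(\tau)$ for all large $n$. The test $T_n>\beta^\circ+y/(2\sqrt n)$ of $Q_{n,0}$ against $Q_{n,y}$ has total error at most $2\Phi\{-y/(2\sqrt{v_0})\}+o(1)$. By (A.1) and the Neyman–Pearson lemma, its total error is at least $2\Phi(-y\sqrt I/2)-o(1)$. Hence $v_0\ge1/I$, and we again let $I\to\Xi$. ∎

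### A.3. Proof of Theorem 2

In this proof and the next, $\epsilon$ has been replaced by $\max(\epsilon,\eta)$. By (B3) this matters only for bounded $s$. It then changes $\Delta_{r+1}$ by $O(\eta^2)$, which is $o(n^{-1/2})$ because $d>1/2$.

The net has log cardinality at most $C(\log p+\epsilon^{-1/d})\le Cn\epsilon^2$. The excess loss $\ell_m=\{Y-F(m)\}^2-\{Y-F(m_\theta)\}^2$ satisfies

$$|\ell_m|\le1,\qquad E\ell_m=\|F(m)-F(m_\theta)\|^2,\qquad E\ell_m^2\le4E\ell_m.$$

By Bernstein's inequality, with probability tending to one, $|(\mathbb P_n-E)\ell_m|\le E\ell_m/2+C\epsilon^2$ throughout the net. Thus $\|\tilde m-m_\theta\|\le C\epsilon$.

By (B1), $|\tilde\beta-\beta|\le C\epsilon$, and $\delta=\alpha_+-\tilde\alpha_+$ has $\|\delta\|\le C\epsilon$. By (5) and (A.3), $\|\delta\|_\infty\le Cb$. Consequently

$$E|\delta|^{r+1}\le C\epsilon^2b^{r-1}\le C\Delta_{r+1}.$$

Let $U$ and $\psi$ be the versions of $\hat U$ and $\hat\psi$ under the true law of $X$. By (R$_r$), the Gram matrices are uniformly invertible on a neighborhood of the compact set of $(a,\beta)$, and $\Xi_r^*\ge c$. The entries of the normal equations and their $\beta$-derivatives are integrals of functions uniformly Lipschitz in $x$. Their errors are therefore bounded by a multiple of the Kolmogorov distance between the empirical and true laws. Hence $\hat\psi-\psi$ and its first two $\beta$-derivatives are uniformly $O_P(n^{-1/2})$.

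For every $a$ and $l\le r$, the normal equations give $E\{\psi(X;a,\beta)F^{(l)}(a+X\beta)\}=0$. Conditioning on $W$ and expanding to order $r$, we obtain

$$\big|E[\psi(X;\tilde\alpha_+,\beta)\{Y-F(\tilde\alpha_++X\beta)\}]\big|\le CE|\delta|^{r+1}\le C\Delta_{r+1}.$$

Replacing $\psi$ by $\hat\psi$ changes this mean by $O_P(n^{-1/2}\epsilon)$. Chebyshev's inequality on the second half now gives

$$\Psi_n(\beta)=\mathbb P_n[\psi(X;\alpha_+,\beta)\{Y-F(m_\theta)\}]+o_P(n^{-1/2})+O_P(\Delta_{r+1}).$$

Also $\Psi_n'(\beta)=-E\rho UX+o_P(1)=-\Xi_r^*+o_P(1)$, and $\Psi_n''=O_P(1)$ on the search interval. Since $\Psi_n(\beta)=o_P(\sqrt\epsilon)$, equation (6) has, with probability tending to one, a unique root, equal to $\beta+\Psi_n(\beta)/\{\Xi_r^*+o_P(1)\}$.

The leading summands are bounded and centered, with variance $\Xi_r^*$. Averaging over the halves and applying the Berry–Esseen theorem proves both claims. ∎

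### A.4. Proof of Theorem 3

We use one consequence of (R$_r$) repeatedly. By compactness and conditioning on $W$, for any predictor $m$ from $\Theta_n$,

$$\Big\|f(W)+yX+\sum_{l=2}^r\xi_lt_l(m)\Big\|^2\asymp\|f\|^2+y^2+|\xi|^2. \tag{A.6}$$

This remains true after a sufficiently small uniform perturbation of the $t_l$. The bounds in Steps 1–5 hold on events whose probability tends to one uniformly.

*Step 1: Screening.* For $\eta\le e\le1$, the dimension of $B_e$ is at most $Ce^{-1/d}\le Cne^2$, and $|B_e(w)|\le Ce^{-1/(2d)}\le C/e$. Apply Bernstein's inequality on a $1/2$-net of the unit sphere. For any set of at most $\exp(ne^2)$ indices, it gives

$$\max_j|(\mathbb P_n-E)YB_e(W_j)|\le Ce \tag{A.7}$$

with probability at least $1-2\exp(-ne^2)$. Piecewise polynomial approximation gives, for $\|f\|_{(d)}\le C$,

$$|EfB_e|\le\|f-Ef\|\le|EfB_e|+Ce. \tag{A.8}$$

By independence, $E(Y\mid W_j)$ is a smooth function of $\alpha_j(W_j)$ with derivative between $c$ and $C$. It has bounded Hölder norm and standard deviation comparable to $\|\alpha_j\|$. Taking $e=\epsilon$ shows that $\|\alpha_j\|\ge c\epsilon$ on $A$ and $\|\alpha_j\|\le C\epsilon$ off $A$. In particular, $|A|\le C\min(s,1/\epsilon)$.

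*Step 2: The omitted components.* Put $H=\sum_{j\notin A}\alpha_j(W_j)$ and $m=m_\theta-H$. Let $\kappa_l$ be the cumulants of $H$. Cumulants add over independent terms, so (A.3) gives $\kappa_2\le C\Delta_2$ and, for $l\ge3$,

$$|\kappa_l|\le C\sum_{j\notin A}E|\alpha_j|^l\le C\epsilon^2b^{l-3}\sum_{j\notin A}\|\alpha_j\|_\infty\le C\Delta_l.$$

Thus $\kappa=(\kappa_2,\dots,\kappa_r)\in\mathcal K$.

For $l\ge2$, the sequence $\Delta_l$ is nonincreasing, $\Delta_l\le b^{l-1}$, and $\Delta_2^2\le\Delta_3$. Hence $\Delta_l\Delta_{l'}\le\Delta_{l+l'-1}$. A product of cumulants of orders $l_i\ge2$ with $\sum l_i\ge2r$ has $\sum(l_i-1)\ge r$, and is therefore $O(\Delta_{r+1})$. So is any product containing a cumulant of order above $r$. Taylor's formula to order $2r+1$ now yields, uniformly,

$$E(Y\mid X,W_A)=F_\kappa(m)+O(\Delta_{r+1}). \tag{A.9}$$

From (7), $\partial_lF_\kappa=\sum_{k\le2r+1-l}\mu_kF^{(k+l)}/(k!\,l!)$. Uniformly on $\mathcal K$, therefore, $F_\kappa\to F$ with its derivatives and $\partial_lF_\kappa\to F't_l$. For $r\ge2$, the same product bound gives, on $\mathcal K$,

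$$F_\kappa''-2\partial_2F_\kappa=\sum_{k=2r}^{2r+1}\mu_kF^{(k+2)}/k!=O(\Delta_{r+1}). \tag{A.10}$$

*Step 3: The initial fit.* Put $e=\eta+\Delta_{r+1}$, $\xi=\tilde\kappa-\kappa$, and

$$\delta=\tilde m-m=\delta_0+\sum_{j\in A}\delta_j(W_j),\qquad \delta_0=\tilde\alpha_0-\alpha_0+X(\tilde\beta-\beta).$$

Let $R_0=|\tilde\alpha_0-\alpha_0|+|\tilde\beta-\beta|+|\xi|$. We prove that

$$R_0+\max_{j\in A}\|\delta_j\|\le Ce. \tag{A.11}$$

Dropping components with sup norm below $c/\log^2n$ changes a predictor by at most $1/(8\log n)$ in $L_2$ and leaves $O(\log^2n)$ components. Covering each of these to accuracy $c/\log^3n$ shows that $\log|\mathcal N|\le C\log^8n$. By Hoeffding's inequality, (A.7), and (A.9), criterion (8) is at most $Ce$ at $(m,\kappa)$.

It follows that $f=F_{\tilde\kappa}(\tilde m)-F_\kappa(m)$ satisfies $|Ef\phi|\le Ce$ for every test function. The function $E(f\mid W_j)$ has bounded Hölder norm, so (A.8) also gives

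$$|Ef\delta_j|\le Ce\|\delta_j\|. \tag{A.12}$$

Write

$$f=\omega\delta+\sum_l\xi_l\omega_l,\qquad \omega=\int_0^1F_{\tilde\kappa}'(m+t\delta)\,dt\ge c,\qquad \omega_l=\int_0^1\partial_lF_{\kappa+t\xi}(m)\,dt.$$

Multiply by $\delta$ and take expectations. Since $\sum_j\|\delta_j\|\le2M$ and $\xi\to0$, we get $\|\delta\|\to0$. Let $\bar m\in\mathcal N$ be nearest to $m$. Then $\|\omega_l-\omega t_l(\bar m)\|\to0$.

Let $\nu_j$ be the sum of the sup norms of the $j$th components of $m$, $\tilde m$, and $\bar m$, so that $\sum_j\nu_j\le3M$. Call a function $S(W,X)$ *tame* if $|S|\le C$, its differences in $W_j$ are at most $C\nu_j$, and its mixed second differences in $W_j,W_k$ are at most $C\nu_j\nu_k$. The three predictors are tame. By the mean value theorem, so is any function of finitely many tame functions that is bounded together with two derivatives. For centered $f_j(W_j)$ and $f_k(W_k)$, $j\ne k$, and for $V$ not involving $W_j$, independence gives

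$$|E(Sf_jV)|\le C\nu_jE|f_j|\,E|V|,\qquad |E(Sf_jf_k)|\le C\nu_j\nu_kE|f_j|\,E|f_k|. \tag{A.13}$$

Indeed, replacing $S$ by the corresponding difference leaves each expectation unchanged.

Put $L=R_0+\sum_j\nu_j\|\delta_j\|$. Since $\omega$ and $\omega_l$ are tame, (A.12) and (A.13) give $E\omega\delta_j^2\le C\|\delta_j\|(e+\nu_jL)$. Thus

$$\|\delta_j\|\le C(e+\nu_jL). \tag{A.14}$$

Let $A_1=\{j\in A:\nu_jL>e\}$ and $R^2=R_0^2+\sum_{A_1}\|\delta_j\|^2$. By (A.14), $\|\delta_j\|\le Ce$ off $A_1$ and $\sum_{A_1}\|\delta_j\|\le CL$. The Cauchy–Schwarz inequality then gives $L\le C(R+e)$.

Now take

$$\phi=\delta_0+\sum_{A_1}\delta_j+\sum_l\xi_lt_l(\bar m).$$

We have $|Ef\phi|\le CeL$, and $\|\phi\|\asymp R$ by (A.6). Moreover,

$$Ef\phi=E\omega\phi^2+\sum_{k\in A\setminus A_1}E\omega\delta_k\phi+\sum_l\xi_lE[\{\omega_l-\omega t_l(\bar m)\}\phi].$$

Apply the first inequality in (A.13) with $S=\omega$ and $V=\delta_0+\sum_{A_1}\delta_j$, and then with $S=\omega t_l(\bar m)$ and $V=1$. It bounds the middle sum by $CR\sum_{k\notin A_1}\nu_k\|\delta_k\|\le CRe$. The last sum is $o(R^2)$. Hence $R^2\le Ce(R+e)$, so $R+L\le Ce$. Together with (A.14), this proves (A.11).

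*Step 4: The projection.* Let $\Gamma_j$ and $\lambda_l$ be the coefficients of the projection defining $\tilde U$. By (A.6), they exist, $\sum_j\|\Gamma_j\|^2+|\lambda|^2\le C$, and $\tilde\Xi\ge c$. The normal equation $E(\tilde\rho\tilde U\mid W_j)=0$ reads

$$\Gamma_j(w)=\frac{E[\tilde\rho\{\tilde U+\Gamma_j(W_j)\}\mid W_j=w]}{E(\tilde\rho\mid W_j=w)}.$$

By independence, the right side is a function of $\tilde\alpha_j(w)$ with Lipschitz constant at most $C$. As $\Gamma_j$ is centered, $\|\Gamma_j\|_\infty\le C\|\tilde\alpha_j\|_\infty$. So $\tilde U$ and $\tilde\psi$ are tame and depend only on $(X,W_A)$. The same argument bounds the residual $U_\theta$ in (2) and its coefficients.

Insert the coefficients of each projection into the other problem. This changes the objective by at most $C(\|\tilde m-m_\theta\|+|\tilde\kappa|)$. Minimality and the Pythagorean identity then give

$$|\tilde\Xi-\Xi_r(\theta)|+\|\tilde U-U_\theta\|^2\le C(\|\tilde m-m_\theta\|+|\tilde\kappa|)\to0. \tag{A.15}$$

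The same comparison shows that $|\Xi_r(\theta)-\Xi_r(\theta')|\le C\|m_\theta-m_{\theta'}\|$.

*Step 5: The bias.* Let $\Lambda(t)=E\{\tilde\psi F_{\tilde\kappa-t\xi}(\tilde m-t\delta)\}$. The normal equations give $\Lambda'(0)=\beta-\tilde\beta$. For tame $S$, (A.11) and (A.13) give

$$|ES\delta|\le Ce,\qquad ES\delta^2=v\,ES+O(e^2),\qquad v:=\sum_{j\in A}\|\delta_j\|^2.$$

For the diagonal terms in the second identity, apply (A.13) to $\delta_j^2-\|\delta_j\|^2$. With $S_t=\tilde\psi F''_{\tilde\kappa-t\xi}(\tilde m-t\delta)$, it follows that

$$\Lambda''(t)=v\,ES_t+O(e^2),\qquad \Big|\frac d{dt}ES_t\Big|\le Ce.$$

If $r\ge2$, then $E\tilde\psi\,\partial_2F_{\tilde\kappa}(\tilde m)=0$, so (A.10) gives $ES_0=O(\Delta_{r+1})$. Since $v\le Ce\sum_j\|\delta_j\|\le Ce$, we get $\Lambda''=O(e^2)$. If $r=1$, then $e\le2\epsilon$ and $v\le C|A|e^2\le C\Delta_2$. In both cases, using (A.9),

$$E[\tilde\psi\{Y-F_{\tilde\kappa}(\tilde m)\}]=\beta-\tilde\beta+O(\eta^2+\Delta_{r+1}).$$

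By (A.15) and Chebyshev's inequality on the third subsample, the error of (9) is

$$\mathbb P_n\Big[\frac{\rho(m_\theta)U_\theta}{F'(m_\theta)\Xi_r}\{Y-F(m_\theta)\}\Big]+o_P(n^{-1/2})+O_P(\Delta_{r+1}).$$

The summands are bounded and centered, with variance $1/\Xi_r$. Averaging the rotations and applying the Berry–Esseen theorem completes the proof. ∎

### A.5. The Rank Condition and Proof of Theorem 4

By induction, $t_l(t)$ is a polynomial of exact degree $l-1$ in $z$, where $z=e^t$ for the complementary log-log link and $z=F(t)$ for the logit link. Write $t=g(z)$, so that $g$ is the logarithm or the logit function. On $r+1$ distinct points, the functions in (R$_r$) are independent exactly when the $r$th divided difference of $g$ is nonzero. That difference is $g^{(r)}/r!$ at an intermediate point.

For the logarithm it never vanishes. For the logit,

$$g^{(r)}(z)=(r-1)!\{(-1)^{r-1}z^{-r}+(1-z)^{-r}\},$$

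which is positive for odd $r$ and has the sign of $z-1/2$ for even $r$. Since (R$_r$) implies (R$_{r-1}$), all rank conditions hold for these links when the support is infinite. Also, (R$_{r_*-1}$) holds in each case of Theorem 4.

The upper bounds now follow from Theorems 2 and 3. For the lower bounds we use $P_0\in\mathcal D$ and $s_0=0$. The term $n^{-1/2}$ follows from Theorem 1(a) with $r=1$. For the other term, use the construction of Section A.1 with a single interval.

*Case (a).* Take level $2$, $h=1$, $u=0$, and $N$ so large that $\epsilon^N=o(n^{-1/2})$. Replace the variables $\varphi_0(W_j)$ successively by standard normal variables. Their first $N$ moments agree, so

$$G_0(t)=\Phi\big(t/\sqrt{1+D_2}\big)+O(q\sigma^{N+1})=\Phi\big(t/\sqrt{1+D_2}\big)+o(n^{-1/2}).$$

For $m=X\sqrt{1+D_2}$, the law $Q_{m,0}$ is thus within $o(1)$ in Hellinger distance of the sample law with predictor $m^\circ=X$. By Lemma A.2, so is $\bar P_{m,0}$. The two slopes differ by at least $c\Delta_2$, which proves the lower bound.

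*Cases (b) and (c).* Let $x_1,\dots,x_k$ be the support, $r=r_*$, and $m^\circ(x)=a+x$. The vectors $V_l=\{F^{(l)}(a+x_i)/l!\}_{i\le k}$, $l\le k$, form a basis of $\mathbb R^k$. We choose $|a|\le1$ so that

$$\{x_iF'(a+x_i)\}_{i\le k}=\sum_{l\le k}\lambda_lV_l,\qquad \lambda_l=0\ \text{ for }l>r. \tag{A.16}$$

If $r=k$, any $a$ works. Otherwise the link is logit and $r=k-1$ is even. The $r$th divided difference is then negative at $a=-1$ and positive at $a=1$, and we take a zero.

Use level $r$ with $N=k$, and put

$$\xi_l=-yD_r\lambda_l+D_kz_l,\qquad z\in[-u_0/2,u_0/2]^k.$$

For a small fixed $y>0$, the values $u_l=\xi_l/D_l$ are admissible. By (A.5) and (A.16),

$$\{G_u(a+x_i+yD_rx_i)-G_0(a+x_i)\}_{i\le k}=D_k\Big\{\sum_lz_lV_l+\mathcal R(z)\Big\},$$

where $\mathcal R$ is continuous. Since $D_2\le c_*\sigma$ and $k\le r+1$,

$$|\mathcal R(z)|\le C(D_2D_r+D_{k+1})/D_k\le Cc_*.$$

For small $c_*$, the map $z\mapsto-(V_1,\dots,V_k)^{-1}\mathcal R(z)$ sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $Q_{m^\circ+yD_rX,u}=Q_{m^\circ,0}$.

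By Lemma A.2, the corresponding mixtures have total variation distance $o(1)$. Their slopes differ by $yD_r\ge c\Delta_r$. Under one of them, any estimator errs by at least half this amount with probability at least $1/2-o(1)$. ∎

### A.6. Proofs of the Corollaries

*Corollary 1.* For bounded $s$, (4) gives $\sqrt n\Delta_r\to\infty$ and $\sqrt n\Delta_{r+1}\to0$. For $s=p$, we have $\Delta_2=\epsilon$ and $\Delta_l=\epsilon^2b^{l-3}$ for $l\ge3$, so the same limits hold with $r+1$ in place of $r$. Combine Theorem 1(a) with Theorem 2 or 3. The bounds meet as $\tau\downarrow0$ by continuity of the information. For $\Xi_r$ this was shown in Step 4 of Section A.4, while $\Xi_r^*$ is the expectation of a uniformly continuous function of $(\alpha_+(W),\beta)$. ∎

*Corollary 2.* Since $\sqrt n\Delta_2=\min(s\log p/\sqrt n,\sqrt{\log p})$, sufficiency in (a) is Theorem 3 with $r=1$.

For necessity, choose $a\in(-M,M)$ with $t_2'(a)\ne0$. The covariance of $X$ and $t_2(a+X\beta)$ under the weight $\rho(a+X\beta)$ is analytic in $\beta\in(-M,M)$. Its derivative at zero is $t_2'(a)\operatorname{Var}(X)\ne0$. It is therefore nonzero at some $\beta^\circ\in(M^{-1},M)$, and $\Xi_2<\Xi_1$ at $m^\circ=a+X\beta^\circ$. If $s\log p\ne o(\sqrt n)$, Theorem 1(b) with $r=2$ and small $\tau$ rules out the variance $1/\Xi_1$.

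For (b), take an interior point with two nonzero components. The minimizer in (3) with $r=1$ is $\chi(\alpha_+^\circ(W))$, where

$$\chi(a)=E\{X\rho(a+X\beta^\circ)\}/E\rho(a+X\beta^\circ).$$

If $\Xi_1^*=\Xi_1$, this minimizer is additive. Its mixed differences then vanish, so $\chi$ is affine on an interval. Being bounded and analytic on $\mathbb R$, it is constant. But its limits at $\pm\infty$ are $E(Xe^{\mp X\beta^\circ})/Ee^{\mp X\beta^\circ}$, which differ. Hence $\Xi_1^*(\theta^\circ)<\Xi_1(\theta^\circ)$, and neither side depends on $\iota$.

The density bounds for $P_\iota$ show that the oracle information on $\Theta_n(\tau)$ is at least $(1-\iota)^s(1-C\tau)\Xi_1(\theta^\circ)$. For small $\iota$ and $\tau$, this exceeds $\Xi_1^*(\theta^\circ)$ by a fixed amount. Since $\sqrt n\Delta_1=\sqrt{\log p}\to\infty$, Theorem 1(b) with $r=1$ applies. ∎

*Corollary 3.* If the upper limit is below one, then $\Delta_{r+1}\le b^r=o(n^{-1/2})$ for some fixed $r$. All rank conditions hold by Section A.5, so Theorem 2 or 3 applies.

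Otherwise, along a subsequence, $\sqrt n\Delta_r\ge\sqrt n\epsilon^r\to\infty$ for every $r$. In the notation of Section A.5, $X=\{g(z)-\alpha_+^\circ(W)\}/\beta^\circ$, and $t_1,\dots,t_r$ span the polynomials in $z$ of degree below $r$. The Weierstrass theorem gives $\Xi_r(\theta^\circ)\to0$. By Theorem 1(a) under $P_0$, every estimator then has $\sup_\theta P_\theta(\sqrt n|T_n-\beta|>t)\to1$ along the subsequence, for every $t$. ∎
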